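# THE EXACT PRICE OF SPATIAL ADAPTION FOR PREDICTING RANDOM FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian random function $Y=m+g\cdot X\circ f$ on $[0,1]$, where $X$ satisfies the Sacks–Ylvisaker conditions, is to be integrated or reconstructed from $n$ observations of one realization. Müller-Gronbach and Ritter showed that an adaptive method can match, to first order, the best method for a known distribution. We determine the second-order term. Suppose that the logarithm $\theta$ of the local Hölder constant satisfies $\int\theta'^2\le Q$, and that $m,f,g,X$ obey fixed regularity bounds. Then the minimax ratio of the two errors is
$$1+\big(\kappa\,(3Q/\pi^2)^{1/3}+o(1)\big)\,n^{-2/3}.$$
Here $\kappa=p^2/(2p+4)$ for reconstruction in $L_p$, $1\le p<\infty$. For mean square integration $\kappa=2/3$, provided that $m'$ and $g'$ have a modulus of continuity $o(h^{1/3})$. One method attains this value for all $Q$. On the same classes the best two-stage methods have an excess of order $n^{-1/2}$. We also settle the conjecture of Müller-Gronbach and Ritter on reconstruction in $L_\infty$. It holds if the spacing within their first-stage clusters is $o(1/n)$, and it can fail under their condition $O(1/n)$.

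## 1. Introduction

Let $Y(t)$, $t\in[0,1]$, be a Gaussian random function, one realization of which can be evaluated at $n$ points. Two basic tasks are

(a) *integration*, the prediction of $\int_0^1Y(t)\,dt$,

(b) *reconstruction*, the prediction of the whole path.

In both, the points should be dense where $Y$ is rough. If the distribution of $Y$ is unknown, the rough regions have to be found from the observations themselves. This paper determines how much accuracy is lost in doing so.

We use the model
$$Y(t)=m(t)+g(t)\,X(f(t)),\tag{1}$$
where $m,f,g$ are deterministic and $X$ is a centered Gaussian process that behaves locally like Brownian motion. The local Hölder constant of $Y$ is $\alpha=g\sqrt{f'}$. For known $\alpha$, the quantiles of a power of $\alpha$ form asymptotically optimal designs; see Sacks and Ylvisaker (1966), Speckman (1979), and Su and Cambanis (1993).

The closest earlier work is Müller-Gronbach and Ritter (1998), cited as [MR]. Their Theorem 1 treats unknown $\alpha$. It provides a two-stage method whose error, divided by the minimal error for a known distribution, tends to one. It gives no rate, and the $L_\infty$-norm is left as a conjecture.

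Later first-order results cover diffusions with known coefficients (Hofmann, Müller-Gronbach, and Ritter, 2001) and processes with known singular or variable smoothness (Abramowicz and Seleznjev, 2011; Hashorva, Lifshits, and Seleznjev, 2012). For independent noisy observations, sequential design under an unknown variance function is studied by Efromovich (2007) and by Carpentier and Munos (2012). We know of no earlier result on the optimal rate at which the ratio in [MR] can approach one.

We find this rate, together with the exact minimax constant, when $\ln\alpha$ ranges over a Sobolev ball of order one. The results concern $L_p$-reconstruction with finite $p$ and, under a mild extra condition on $m'$ and $g'$, integration. The lower bound covers all sequential designs and all predictors. We also show that no two-stage method attains the optimal rate.

The mechanism is as follows. A nearly optimal design must be locally almost equidistant, so each new point commits the method to a local spacing. This spacing is a forecast of $\alpha$, made before the point is observed. The excess error is proportional to the accumulated forecast error, and that error is governed by the information which the data carry about $\alpha$.

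Several tools are classical. The relation between accumulated prediction loss and mutual information is developed in Haussler and Opper (1997). Gaussian least favorable priors on ellipsoids go back to Pinsker (1980); for logarithmic loss see Xu and Liang (2010) and Mourtada (2023). Adaptation by blockwise shrinkage is due to Efromovich and Pinsker (1984); see also Cavalier and Tsybakov (2001). What is new here is the reduction of the design problem to sequential forecasting, in both directions and without loss in the constant.

Section 2 states the assumptions, and Section 3 defines the method. The results are in Section 4 and the proofs in Section 5.

## 2. Smoothness Assumptions

Let $R$ be the covariance kernel of $X$, and let $H(R)$ be its reproducing kernel Hilbert space. Fix $Q>0$ and $L\ge2$. The first three assumptions are the Sacks–Ylvisaker conditions with explicit bounds.

(A) $R$ is continuous on $[0,1]^2$. Its partial derivatives up to order two are continuous on each of the triangles $s>t$ and $s<t$ and extend continuously to their closures. The kernel and its second derivatives are bounded by $L$.

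(B) $R_-^{(1,0)}(t,t)-R_+^{(1,0)}(t,t)=1$, where $+$ and $-$ denote the limits from $s>t$ and $s<t$.

(C) For every $t$, the function $R_+^{(2,0)}(t,\cdot)$ belongs to $H(R)$ and has norm at most $L$.

The deterministic functions satisfy the following.

(D) $m$ and $g$ are Lipschitz continuous with constant $L$, and $1/L\le g\le L$.

(E) $f:[0,1]\to[0,1]$ is continuously differentiable, and $1/L\le f'\le L$.

(F) $\theta=\ln\alpha=\ln g+\frac12\ln f'$ is absolutely continuous, and $\int_0^1\theta'^2\le Q$.

For integration only, we fix a concave modulus of continuity $\omega$ and add

(G) $m'$ and $g'$ exist and have modulus of continuity at most $\omega$.

Let $\mathcal Y$ be the class of processes (1) with these properties. Put $\omega_n=\omega(1/n)$ for integration and $\omega_n=0$ for reconstruction.

In [MR] it is assumed that (A)–(C) hold for some $L$, that $m$ and $g>0$ are continuously differentiable, and that $f'$ is positive and Lipschitz continuous. Every such process belongs to $\mathcal Y$ for suitable $Q$, $L$, and $\omega$.

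## 3. The Adaptive Method

A *method* $\widehat Y_n$ selects at most $n$ points, each as a measurable function of the values seen before, and returns a measurable function of the data. It is a *two-stage method* if it first observes $Y$ on a fixed set and then selects all other points as a function of those values. Its error is
$$e(\widehat Y_n,Y)=\big(E\|Y-\widehat Y_n\|_p^p\big)^{1/p}\qquad\text{or}\qquad e(\widehat Y_n,Y)=\Big(E\Big|\int_0^1Y-\widehat Y_n\Big|^2\Big)^{1/2}.$$
We treat both problems together by means of the following constants, where $c_p$ is the $p$-th absolute moment of $N(0,1)$.

| Problem | $\rho$ | $r$ | $\lambda=\rho/r$ | $C^\rho$ | $\kappa=(r-1)\lambda/2$ |
|---|---|---|---|---|---|
| $L_p$, $1\le p<\infty$ | $p$ | $1+p/2$ | $2p/(p+2)$ | $c_p\int_0^1(t(1-t))^{p/2}dt$ | $p^2/(2p+4)$ |
| Integration | $2$ | $3$ | $2/3$ | $1/12$ | $2/3$ |

We now define a method $\widehat Y_n^\lambda$ for large $n$. It depends on $n$ and $\lambda$ only. Put
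$$B=\lceil n^{0.21}\rceil,\quad d=\lceil n^{0.05}\rceil,\quad M=d\lceil n^{0.08}\rceil,\quad J=\lceil n^{0.29}\rceil,\quad\delta=n^{-0.1}.$$
Divide $[0,1]$ into $B$ equal *blocks*, each block into $M$ equal *sections*, and each section into $J$ equal *cells*. There are $P=BM\approx n^{0.34}$ sections and $N=PJ\approx n^{0.63}$ cells, where $\approx$ means that the ratio tends to one. The block containing section $i$ is denoted by $b(i)$. To *clip* a number to an interval is to replace it by the nearest point of that interval.

**Initial stage.** Observe $Y$ at the endpoints of all cells. For each block $b$ put
$$\tilde\theta_b=\tfrac12\ln\Big(B\sum(\Delta Y)^2\Big),\qquad\tilde\psi_b=B\,e^{\lambda\tilde\theta_b}\Big/\sum_{b'}e^{\lambda\tilde\theta_{b'}}.$$
The first sum runs over the increments of $Y$ on the cells of $b$; set $\tilde\theta_b=0$ if it vanishes. Let $\hat\theta_{1,i}=\tilde\theta_{b(i)}$ and $n'=\lfloor(n-1)/J\rfloor$.

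**Stages $j=1,\dots,J$.** Stage $j$ fills the $j$-th cell of every section. Put
$$\hat a_{j,i}=e^{\lambda\hat\theta_{j,i}}\Big/\sum_{i'=1}^Pe^{\lambda\hat\theta_{j,i'}}.$$
By rounding cumulative sums, choose integers $k_{j,i}\ge1$ with
$$\sum_ik_{j,i}=n',\qquad|k_{j,i}-1-(n'-P)\hat a_{j,i}|\le1.$$
Divide the $j$-th cell of section $i$ into $k_{j,i}$ equal parts and observe $Y$ at the new points. Let $u_{j,i}$ be $\frac12\ln(N\sum(\Delta Y)^2)$, with the sum over these parts, clipped to $[\tilde\theta_{b(i)}-1,\tilde\theta_{b(i)}+1]$.

The next estimate is computed separately on each block $b$.

1. Expand the vector $(j^{-1}\sum_{l\le j}u_{l,i})_{b(i)=b}\in\mathbb R^M$ in the orthonormal basis proportional to $(\cos(\pi k(i-\frac12)/M))_{i=1}^M$, $k=0,\dots,M-1$.
2. Split the coefficients into consecutive groups of size $d$. Replace each group $y\in\mathbb R^d$ by the James–Stein estimate
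$$\mathrm{JS}(y)=(1-\hat V/|y|^2)_+\,y,\qquad\hat V=dN/(2nj\tilde\psi_b).$$
3. Transform back and clip each coordinate to $[\tilde\theta_b-\delta,\tilde\theta_b+\delta]$. This gives $\hat\theta_{j+1,i}$.

The design has $Jn'+1\le n$ points. The output is the piecewise linear interpolant of all observations, or its integral.

## 4. Results and Remarks

Let $e_n^*(Y)$ be the infimum of $e(\widehat Y_n,Y)$ over all methods, including those tailored to the distribution of $Y$. Put
$$\bar e_n(Y)=C\,\|\alpha\|_\lambda\,n^{-(r-1)/\rho},\qquad K=K_n=(3Qn/\pi^2)^{1/3}.$$
The letter $c$ denotes positive constants that depend only on the class and the error criterion. All inequalities are meant for large $n$.

**Proposition 1.** *For every $Y\in\mathcal Y$,*
$$1-c/n\le e_n^*(Y)/\bar e_n(Y)\le1+c\,(n^{-0.9}+\omega_n^2).$$

**Theorem 1.** *For reconstruction in $L_p$, $1\le p<\infty$, and for integration,*
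$$\sup_{Y\in\mathcal Y}\frac{e(\widehat Y^\lambda_n,Y)}{\bar e_n(Y)}\le1+(1+o(1))\,\frac{\kappa K_n}{n}+c\,\omega_n^2.$$

**Theorem 2.** *For the same problems, with the infimum over all methods,*
$$\inf_{\widehat Y_n}\sup_{Y\in\mathcal Y}\frac{e(\widehat Y_n,Y)}{\bar e_n(Y)}\ge1+(1-o(1))\,\frac{\kappa K_n}{n}.$$

Proposition 1 and Theorem 1 give $e(\widehat Y_n^\lambda,Y)\approx\bar e_n(Y)$ for every process considered in [MR], which is the conclusion of their Theorem 1. Together with Theorem 2 they also give the next term.

**Corollary 1.** *For integration assume that $\omega(h)=o(h^{1/3})$. Then, for both problems,*
$$\inf_{\widehat Y_n}\sup_{Y\in\mathcal Y}\Big(\frac{e(\widehat Y_n,Y)}{e^*_n(Y)}-1\Big)\approx\kappa\Big(\frac{3Q}{\pi^2}\Big)^{1/3}n^{-2/3}.$$
*The methods $\widehat Y_n^\lambda$ attain this value simultaneously for all $Q>0$ and $L\ge2$.*

The method of [MR] has two stages. The next result shows that no choice of its parameters can reach the optimal rate on $\mathcal Y$.

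**Theorem 3.** *Under the assumptions of Corollary 1, with the infimum restricted to two-stage methods,*
$$c^{-1}n^{-1/2}\le\inf_{\widehat Y_n}\sup_{Y\in\mathcal Y}\Big(\frac{e(\widehat Y_n,Y)}{e^*_n(Y)}-1\Big)\le c\,n^{-1/2}.$$

We turn to the error $(E\|Y-\widehat Y_n\|_\infty^q)^{1/q}$, $1\le q<\infty$. Under the assumptions of [MR], its infimum over all methods is asymptotically equal to
$$\|\alpha\|_2\,\big(\ln n/(2n)\big)^{1/2};\tag{2}$$
see Müller-Gronbach and Ritter (1997) and [MR, Remark 2].

The first stage of the method in [MR] consists of the points $0$ and $1$ and of $k_n=\lceil n^{1/2-\gamma}\rceil$ clusters, where $0<\gamma<1/2$. Each cluster has $k_n+1$ points with spacing $\delta_n=O(1/n)$. The second stage adds points only outside the clusters. It is conjectured in [MR] that this method attains (2) when $\lambda=2$.

**Theorem 4.** *Let $Y$ satisfy the assumptions of [MR], and let $\lambda=2$ and $1\le q<\infty$.*

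(a) *The $L_\infty$-error of $\widehat Y_n^\lambda$ is asymptotically equal to* (2).

(b) *The same holds for the method of [MR], under their parameter conditions (i)–(iii), if in addition $n\delta_n\to0$.*

(c) *The method of [MR] does not attain* (2) *if $Y$ is Brownian motion and $\delta_n=a/n$ with $a(1-2\gamma)>1$.*

**Remark 1.** Each observation carries Fisher information about $2$ on the local value of $\theta$, which suggests a comparison with white noise of variance $1/(2n)$. Pinsker's minimax risk for estimating $\theta$ in that model is asymptotically $4^{-2/3}K_n/n$. The quantity $K_n/n$ in our theorems is about $2.52$ times larger. The reason is that the points must be placed while the data are still being collected.

**Remark 2.** Theorems 2 and 3 concern the worst process in the class and give no lower bound for an individual process. For $p=\infty$ we prove first-order results only. The exponents in Section 3 are chosen to keep the proofs short, and we make no claim about moderate sample sizes.

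## 5. Proofs

All $O$- and $o$-terms are uniform over $\mathcal Y$. Constants in moment bounds may depend on the order of the moment.

### 5.1. Preliminary estimates

Let $\psi=\alpha^\lambda/\int_0^1\alpha^\lambda$. Both $\alpha$ and $\psi$ lie between $1/c$ and $c$. For an interval $I$ put
$$x_I=\int_I\psi,\qquad\Omega_I=\int_I(1+|\theta'|).$$
The oscillations of $\theta$, $\ln g$, and $\ln f'$ on $I$ are at most $c\,\Omega_I$. By the Cauchy–Schwarz inequality, every partition of $[0,1]$ satisfies
$$|I|\le\Omega_I\le c|I|^{1/2},\qquad\sum\Omega_I\le c,\qquad\sum\Omega_I^2\le c\max|I|.\tag{3}$$

A design $T$ containing $0$ and $1$ divides $[0,1]$ into $\nu$ *gaps* $I$. Define
$$\varepsilon_I=\nu x_I-1,\qquad\varphi(\varepsilon)=(1+\varepsilon)^r-1-r\varepsilon,\qquad\Phi=\sum_I\varphi(\varepsilon_I).$$
The function $\varphi$ is convex on $[-1,\infty)$, and
$$\varphi(\varepsilon)\ge c^{-1}\min(\varepsilon^2,|\varepsilon|),\qquad\varphi(\varepsilon)=\rho\kappa\,(\varepsilon/\lambda)^2(1+O(|\varepsilon|))\quad(\varepsilon\to0).\tag{4}$$
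Since $\sum\varepsilon_I=0$, we have
$$\sum x_I^r=\nu^{1-r}(1+\Phi/\nu),\qquad\frac1\nu\sum|\varepsilon_I|=\frac2\nu\sum_{\varepsilon_I<0}|\varepsilon_I|\le c\,(\Phi/\nu)^{1/2}.\tag{5}$$

As in [MR, Lemma 1], conditions (A) and (B) show that the increments of $X$ on two intervals satisfy
$$\big|E(\Delta_IX\,\Delta_{I'}X)-|I\cap I'|\big|=\Big|\int_I\int_{I'}R^{(1,1)}\Big|\le L|I||I'|.\tag{6}$$
By (C), the closed linear span of $X$ contains variables $\zeta(u)$ with $E\zeta(u)X(t)=R_+^{(2,0)}(u,t)$ and $E\zeta(u)^2\le L^2$. The map $u\mapsto\zeta(u)$ is weakly measurable into a separable space, so we may take a jointly measurable version. By (6) and Kolmogorov's criterion,
$$H=1+\|X\|_\infty+\sup_{s\ne t}\frac{|X(s)-X(t)|}{|s-t|^{0.46}}+\|\zeta\|_2$$
has bounded moments of all orders.

We use a standard fact on adaptive designs. Given the data, the conditional law of a Gaussian process is the same as if the realized design had been fixed in advance; see Traub, Wasilkowski, and Woźniakowski (1988, Chapter 6).

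For a finite set $S$, let $\Pi_S$ denote piecewise linear interpolation. Let $W_S$ be the covariance kernel of independent Brownian bridges on the gaps of $S$. The formula for the mean in the next lemma is essentially [MR, Lemma 5], which rests on Müller-Gronbach (1996).

**Lemma 1.** *Let $\mu$ be a finite positive measure on $[\min S,\max S]$. Put $w(u)=\int W_S(s,u)\,\mu(ds)$, $V=\int w\,d\mu$, and $z=\int w(u)\zeta(u)\,du$. Given $X_S$, the variable $\int X\,d\mu$ is normal with mean $\int\Pi_SX\,d\mu-E(z\mid X_S)$. Its conditional standard deviation $\sigma$ satisfies*
$$|\sigma-\sqrt V|\le L\int w(u)\,du.$$

*Proof.* By (B), the derivative of $R(\cdot,t)$ jumps by $-1$ at $t$. Green's formula therefore gives
$$R(s,t)-\Pi_SR(\cdot,t)(s)=W_S(s,t)-\int W_S(s,u)R_+^{(2,0)}(u,t)\,du.$$
Hence $G=\int(X-\Pi_SX)\,d\mu+z$ satisfies $E\,GX(t)=w(t)$ for all $t$. Since $w$ vanishes on $S$, the variable $G$ is independent of $X_S$. This gives the mean.

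The residual is $U=G-z+E(z\mid X_S)$, and $E\,UG=V$. Thus
$$|\sigma^2-V|=|E\,Uz|\le\sigma L\int w(u)\,du,$$
which implies the claim. □

For a design $T\ni0,1$, let $W=W_{f(T)}$. For reconstruction and integration, respectively, define
$$\Gamma_I=c_p\int_I\big(g(t)^2W(f(t),f(t))\big)^{p/2}dt,\qquad\Gamma_I=\int_I\int_Ig(s)g(t)W(f(s),f(t))\,ds\,dt,$$
and put $\Gamma=\sum\Gamma_I$. Comparison with constant $g$ and $f'$ gives
$$\Gamma_I=C^\rho\|\alpha\|_\lambda^\rho\,x_I^r\exp\big(O(\operatorname{osc}_I\ln g+\operatorname{osc}_I\ln f')\big).\tag{7}$$

Let $\Gamma^*(T)$ be the $\rho$-th power of the error of the conditional mean for the fixed design $T$. Apply Lemma 1 to point masses, or to the image of $g(t)\,dt$ under $f$. In the latter case $\int w(u)\,du\le c\sum|I|^3\le c\,\Gamma$. If the mesh of $T$ is below a small constant $h_0$, we obtain
$$\Gamma^*=\sum\Gamma_Ie^{O(|I|)}\quad\text{(reconstruction)},\qquad\sqrt{\Gamma^*}=\sqrt\Gamma+O(\Gamma)\quad\text{(integration)}.\tag{8}$$
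If $X$ is Brownian motion, then $\Gamma^*=\Gamma$ for every $T$.

Shifting a centered normal variable increases its absolute moments. Hence every method with design $T$ satisfies
$$e(\widehat Y_n,Y)^\rho\ge E\,\Gamma^*(T).\tag{9}$$

**Lemma 2.** *Suppose that a method returns $\Pi_TY$ or its integral, where $0,1\in T$. Let $A$ be an event determined by the data on which $T$ has mesh $O(1/n)$. Assume that $\mathbb P(A^c)=O(n^{-q})$ for every $q$. Then*
$$(e/\bar e_n)^\rho\le n^{r-1}E\Big(1_A\sum x_I^r\Big)+c\,(n^{-0.9}+\omega_n^2).$$

*Proof.* Since $\|Y-\Pi_TY\|_\infty\le cH$, the contribution of $A^c$ is negligible. On $A$ we estimate the conditional bias $\beta(t)=E(Y(t)\mid\text{data})-\Pi_TY(t)$.

Let $t\in I=[t_-,t_+]$, and let $h(t)$ be the distance from $t$ to $T$. Put $X_\pm=X(f(t_\pm))$, $\hat\zeta=E(\zeta\mid\text{data})$, and
$$s=\frac{t-t_-}{|I|},\qquad s_f=\frac{f(t)-f(t_-)}{|f(I)|}.$$
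Lemma 1 gives
$$\beta(t)=(m-\Pi_Tm)(t)+X_-\,(g-\Pi_Tg)(t)+(X_+-X_-)\big(g(t)s_f-g(t_+)s\big)-g(t)\int W(f(t),u)\hat\zeta(u)\,du.$$

The first two terms are at most $cHh(t)$ in absolute value, and at most $cH\omega_nh(t)$ under (G). Both $s_f/s$ and $(1-s_f)/(1-s)$ equal $e^{O(\Omega_I)}$, and $s|g(t)-g(t_+)|\le Lh(t)$. So the third term is at most $cH|I|^{-0.54}\Omega_Ih(t)$. The fourth is at most $c\,h(t)\int_{f(I)}|\hat\zeta|$.

The variable $\tilde H=H+\|\hat\zeta\|_1$ has bounded moments, and (3) yields
$$|\beta(t)|\le c\tilde H|I|^{-0.04}h(t).\tag{10}$$
Under (G), summing the four bounds also gives $|\int\beta|\le c\tilde H(\omega_n/n+n^{-1.46})$.

For integration the conditional mean square error is $\Gamma^*+(\int\beta)^2$.

For reconstruction the conditional variance is $\sigma(t)^2\ge h(t)/c$, so $|\beta|/\sigma\le c\tilde Hn^{-0.46}$. For standard normal $Z$, the function $y\mapsto E|Z+y|^p$ is smooth and even, and it is at most $c_p(1+cy^2+c|y|^{p+2})$. The conditional $p$-th power error is therefore at most $\Gamma^*(1+c\tilde H^{p+2}n^{-0.92})$.

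Finally, (3), (7), and (8) give $\Gamma^*\le\bar e_n^{\,\rho}(n^{r-1}\sum x_I^r+c/n)$ on $A$. Taking expectations completes the proof. □

*Proof of Proposition 1.* For the upper bound apply Lemma 2 to the fixed design with $x_I=1/(n-1)$.

For the lower bound add $O(1)$ points to an arbitrary method, so that its design contains $0$ and $1$ and has mesh below $h_0$. Hölder's inequality and (3) give
$$\sum x_I^re^{-c\Omega_I}\ge\Big(\sum e^{c\Omega_I/(r-1)}\Big)^{1-r}\ge(n+O(1))^{1-r}.$$
Now use (7)–(9). For integration, note that $\Gamma\le ch_0^2$ and that $v\mapsto\sqrt v-cv$ is increasing near zero. □

### 5.2. Properties of the adaptive design

This subsection applies to the method of Section 3. It also applies to its two-stage variant with
$$B=\lceil n^{1/4}\rceil,\qquad M=\lceil n^{1/2}\rceil,\qquad J=1,\qquad\delta=n^{-0.1}.\tag{11}$$

Let $\theta_i$ be the mean of $\theta$ on section $i$, and let $\psi_b$ be the mean of $\psi$ on block $b$. We write $\Omega_i$ and $\Omega_b$ for the corresponding values of $\Omega_I$. Let $A$ be the event that $|\tilde\theta_b-\theta(t)|\le\delta$ for all blocks $b$ and all $t\in b$.

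**Lemma 3.** *We have $\mathbb P(A^c)=O(n^{-q})$ for every $q$, and*
$$E\Big(1_A\,\frac1P\sum_i(\tilde\theta_{b(i)}-\theta_i)^2\Big)\le c\,(B^{-2}+B/N).$$

*Proof.* On a cell, $\Delta Y=g\,\Delta(X\circ f)+O(H/N)$, with $g$ evaluated at the left endpoint. Thus
$$\Big(B\sum(\Delta Y)^2\Big)^{1/2}=\sqrt{v_b}+O(HN^{-1/2}),\qquad v_b=B\sum g^2(\Delta(X\circ f))^2.$$
By (6), $Ev_b=\alpha(t)^2(1+O(\Omega_b))$ for $t\in b$, and $\operatorname{Var}v_b\le cB/N$.

All $L_q$-norms of a centered Gaussian quadratic form are equivalent. Hence the left-hand side above equals $\alpha(t)+O(\Omega_b)+Z_b$, where $(E|Z_b|^q)^{1/q}\le c(B/N)^{1/2}$. We have $\Omega_b=o(\delta)$ and $(B/N)^{1/2}\le\delta^2$. Markov's inequality and a union bound give the first claim.

On $A$ we have $|\tilde\theta_b-\theta(t)|\le c(\Omega_b+|Z_b|)$, and (3) gives the second claim. □

The accumulated forecast error is
$$\Lambda=1_A\,\frac1N\sum_{j=1}^J\sum_{i=1}^P\psi_{b(i)}(\hat\theta_{j,i}-\theta_i)^2.$$
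Because of the clipping, $\Lambda\le c\delta^2$.

**Lemma 4.** *On $A$ we have $k_{j,i}=(n/N)\psi_{b(i)}(1+O(\delta))$ and $\max|\varepsilon_I|\le c\delta$. Moreover,*
$$(e/\bar e_n)^\rho\le1+(1+o(1))\,\rho\kappa\big(\sqrt{E\Lambda}+c/P+cN/n\big)^2+c\,(J/n+n^{-0.9}+\omega_n^2).$$

*Proof.* On $A$,
$$\hat a_{j,i}=P^{-1}\psi_{b(i)}(1+O(\delta)),\qquad k_{j,i}=n'\hat a_{j,i}(1+O(N/n)).$$
This gives the first claim.

Put $a_i=e^{\lambda\theta_i}/\sum_{i'}e^{\lambda\theta_{i'}}$. By (3), $\psi=Pa_ie^{O(\Omega_i)}$ on section $i$. Since $\nu=Jn'$, each gap in cell $j$ of section $i$ satisfies
$$1+\varepsilon_I=(a_i/\hat a_{j,i})\big(1+O(\Omega_i+N/n)\big).$$
Let $D_i=\lambda(\theta_i-\hat\theta_{j,i})=O(\delta)$. Then $a_i/\hat a_{j,i}=e^{D_i}/\sum_{i'}\hat a_{j,i'}e^{D_{i'}}$, and so $|\varepsilon_I|\le c\delta$.

Bounding the variance of $e^D$ under the weights $\hat a_{j,i}$ by its mean square distance from one, we get
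$$\sum_i\hat a_{j,i}(a_i/\hat a_{j,i}-1)^2\le(1+c\delta)\sum_i\hat a_{j,i}D_i^2.$$
Minkowski's inequality and (3) now give
$$\Big(\frac1\nu\sum\varepsilon_I^2\Big)^{1/2}\le(1+c\delta)\lambda\sqrt\Lambda+c/P+cN/n.$$
Combine this with (4), (5), Lemma 2, and $n-J\le\nu\le n$. □

### 5.3. Upper bounds

We first make the cells conditionally independent. Let $X^0$ agree with $X$ at the images under $f$ of the cell endpoints. Between these points, let $X^0$ be the linear interpolant plus independent Brownian bridges. Write $E_0$ for expectation when the method is applied to $m+g\cdot X^0\circ f$.

**Lemma 5.** $\sqrt{E\Lambda}\le\sqrt{E_0\Lambda}+c\,\delta N^{-1/2}$.

*Proof.* We bound the Kullback–Leibler divergence between the two laws of the data by the chain rule. The initial stage contributes nothing.

Consider a later observation, whose image $s$ under $f$ splits a gap $[s_-,s_+]$. Put $D=(s-s_-)(s_+-s)$ and $V=D/(s_+-s_-)$. For $X^0$ the conditional law is normal with variance $V$, centered at the linear interpolant. For $X$ it is given by Lemma 1, in which
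$$z^2/V\le D\,\|\zeta\|_2^2,\qquad(\sigma/\sqrt V-1)^2\le L^2D.$$
By Jensen's inequality this step contributes at most $c\,E(H^2D)$.

Each split lowers the sum of the squared gap lengths by $2D$, so $\sum D\le c/N$. The total divergence is thus at most $c/N$.

The squared Hellinger distance is bounded by the divergence. So the densities $\mathsf p$ and $\mathsf p_0$ of the data satisfy $\int(\sqrt{\mathsf p}-\sqrt{\mathsf p_0})^2\le c/N$. The claim follows from $\Lambda\le c\delta^2$ and the triangle inequality for $\sqrt{\Lambda\mathsf p}$ and $\sqrt{\Lambda\mathsf p_0}$ in $L_2$. □

**Lemma 6.** *The map $\mathrm{JS}$ is Lipschitz continuous with constant $2$. Let $y=\vartheta+Z$, where $\vartheta=|\vartheta|v$ and $|v|=1$. Then for every $w\in[0,1]$,*
$$|\mathrm{JS}(y)-\vartheta|^2\le|wy-\vartheta|^2+3|Z|\,|\langle Z,v\rangle|+2\big||Z|^2-\hat V\big|.$$

*Proof.* The map is continuous and vanishes for $|y|^2\le\hat V$. Elsewhere its derivative is symmetric with eigenvalues $1\pm\hat V/|y|^2$. This proves the first claim.

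The weight $\hat w=(1-\hat V/|y|^2)_+$ minimizes $F(w)=w^2|y|^2-2w(|y|^2-\hat V)$ on $[0,1]$. Hence $F(w)-F(\hat w)\ge|y|^2\Delta^2$, where $\Delta=|w-\hat w|\le1$. Furthermore,
$$|wy-\vartheta|^2=F(w)+|\vartheta|^2+2w\big(\langle\vartheta,Z\rangle+|Z|^2-\hat V\big).$$
So the loss of $\hat w$ exceeds that of $w$ by at most
$$-|y|^2\Delta^2+2\Delta(|y|+|Z|)\,|\langle Z,v\rangle|+2\big||Z|^2-\hat V\big|.$$
The two terms involving $|y|$ sum to at most $\langle Z,v\rangle^2\le|Z|\,|\langle Z,v\rangle|$. □

**Lemma 7.** $E_0\Lambda\le(1+o(1))K/n$.

*Proof.* By Lemma 3, the terms with $j=1$ contribute $O((B^{-2}+B/N)/J)=O(n^{-0.71})$. We treat the other terms in three steps.

*Step 1: one cell.* Work on $A$, and consider cell $j$ of section $i$, with $k=k_{j,i}$ and $b=b(i)$. Order the cells by $j$ and then by $i$. Condition on the initial data and on the bridges in all earlier cells. This determines $k$.

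Let $\tau_l$ be the lengths of the images under $f$ of the $k$ parts, and let $\Delta_l$ be the corresponding increments of $X^0$. Then
$$\sum_l\Delta_l^2/\tau_l=\chi_0+\chi,\qquad\chi_0=\Big(\sum_l\Delta_l\Big)^2\Big/\sum_l\tau_l.$$
The variable $\chi_0$ depends only on the initial data and has bounded moments. The variable $\chi$ is conditionally $\chi^2_{k-1}$.

Put $y=(\chi_0+\chi)/k$. As in the proof of Lemma 3,
$$e^{-\theta_i}\Big(N\sum(\Delta Y)^2\Big)^{1/2}=\sqrt y\,e^{O(\Omega_i)}+O\big((1+\|X^0\|_\infty)n^{-1/2}\big),$$
and $\|X^0\|_\infty$ has bounded moments.

The difference $u_{j,i}-\theta_i$ is obtained by applying to the left-hand side the logarithm $F$ clipped to $[\tilde\theta_b-\theta_i-1,\tilde\theta_b-\theta_i+1]$. This function is Lipschitz continuous on $[0,\infty)$, and $|F(\sqrt y)-(y-1)/2|\le c(y-1)^2$. Therefore
$$u_{j,i}=\theta_i+\xi_{j,i}+z_{j,i},\qquad\xi_{j,i}=\frac{\chi-(k-1)}{2k},\qquad E_0(1_Az_{j,i}^2)\le c\,(\Omega_i^2+N^2/n^2).$$

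Set $\xi_{j,i}=0$ off $A$. Then the $\xi_{j,i}$ are martingale differences. On $A$, their conditional variances are $s_b^2(1+O(\delta))$ and their conditional fourth moments are $O(s_b^4)$, where
$$s_b^2=N/(2n\psi_b).$$

The final clipping only reduces the error on $A$, so we omit it from now on. By (3) and the Lipschitz property in Lemma 6, deleting the $z_{j,i}$ from the inputs of $\mathrm{JS}$ changes the resulting bound for $\sqrt{E_0\Lambda}$ by at most $c(1/P+N/n)=o(n^{-1/3})$. We delete them.

*Step 2: one group.* Fix $j$, a block $b$, and a group of coefficients. The input of $\mathrm{JS}$ is $\vartheta+Z$. Here $\vartheta$ is the corresponding group of coefficients of $(\theta_i)$, and
$$jZ=\sum_{l\le j}\sum_{b(i)=b}\xi_{l,i}\,v_i.$$
The $v_i$ are the columns of a $d\times M$ matrix with orthonormal rows. Thus $|v_i|\le1$, $\sum|v_i|^2=d$, and $\sum\langle v_i,v\rangle^2=|v|^2$.

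Put $V=ds_b^2/j$. Then $E_0Z=0$ and $E_0|Z|^2\le(1+c\delta)V$. Also $E_0\langle Z,v\rangle^2\le cV/d$ for every fixed unit vector $v$.

Let $\Sigma_{l,i}$ be the partial sum of $jZ$ preceding the term $(l,i)$, and let $\sigma_{l,i}^2$ be the conditional variance of $\xi_{l,i}$. Then
$$|jZ|^2-\sum\sigma_{l,i}^2|v_i|^2=\sum\Big(2\xi_{l,i}\langle\Sigma_{l,i},v_i\rangle+(\xi_{l,i}^2-\sigma_{l,i}^2)|v_i|^2\Big)$$
is a sum of martingale differences. Since $E_0\langle\Sigma_{l,i},v_i\rangle^2\le cjs_b^2|v_i|^2$, its variance is at most $cj^2s_b^4d$. On $A$ we have $\hat V=V(1+O(\delta))$. Hence
$$E_0\big(1_A\big||Z|^2-\hat V\big|\big)\le cV(\delta+d^{-1/2}).$$
Apply Lemma 6 with $w=S/(S+V)$, where $S=|\vartheta|^2$. This gives
$$E_0\big(1_A|\mathrm{JS}(\vartheta+Z)-\vartheta|^2\big)\le\frac{SV}{S+V}+cV(\delta+d^{-1/2}).$$

*Step 3: summation.* Comparison with an integral gives
$$\sum_{j=1}^{J-1}\frac{S\,ds_b^2}{jS+ds_b^2}\le ds_b^2\ln\Big(1+\frac{JS}{ds_b^2}\Big).$$
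The terms $cV(\delta+d^{-1/2})$ contribute at most $c\,n^{-1}P(\delta+d^{-1/2})\ln n=O(n^{-0.685}\ln n)$ to $E_0\Lambda$. Let $S_{b,l}$ be the value of $S$ for group $l=0,\dots,M/d-1$ of block $b$. Then
$$E_0\Lambda\le\frac1{2n}\sum_b\sum_ld\,\ln\Big(1+\frac{2n\psi_bS_{b,l}}{dP}\Big)+o(K/n).\tag{12}$$
The groups with $l=0$ add $O(Bd\ln n)=o(K)$ to the double sum.

The cosine basis diagonalizes the form $\sum(\theta_{i+1}-\theta_i)^2$ on a block, with eigenvalues $4\sin^2(\pi k/(2M))$. Each difference $\theta_{i+1}-\theta_i$ is the integral of $\theta'$ against a hat function of height $1$ and area $1/P$. These hat functions sum to at most one. With $\mu_l=4\sin^2(\pi ld/(2M))$, the Cauchy–Schwarz inequality gives
$$\sum_l\mu_lS_{b,l}\le P^{-1}\int_b\theta'^2.$$

For $x\ge0$ and $t>0$ we have $\ln(1+x)\le tx+\Psi(t)$, where $\Psi(t)=(t-1-\ln t)1_{\{t<1\}}$. Use this in (12), for $l\ge1$, with
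$$t=t_{b,l}=\mu_lP^2/(\pi^2K^2\psi_b).$$
The linear terms add up to at most $2nQ/(\pi^2K^2)=2K/3$.

If $t_{b,l}<1$, then $\mu_l=O(K^2/P^2)=o(1)$. In that case $t_{b,l}\ge(ld/K_b)^2$, where $K_b=(1+o(1))K\sqrt{\psi_b}/B$. Since $\Psi$ is nonincreasing,
$$\sum_{l\ge1}d\,\Psi(t_{b,l})\le K_b\int_0^1\Psi(t^2)\,dt=\tfrac43K_b.$$
Finally, $B^{-1}\sum_b\sqrt{\psi_b}\le1$. So the double sum in (12) is at most $(\frac23+\frac43+o(1))K$. □

*Proof of Theorem 1.* Lemmas 5 and 7 give $E\Lambda\le(1+o(1))K/n$. The quantities $P^{-2}$, $N^2/n^2$, and $J/n$ are $o(n^{-2/3})$. Apply Lemma 4 and take the $\rho$-th root. □

### 5.4. Lower bounds

Suppose that $\int\theta'^2\le Q$ and $\|\theta\|_\infty\le\tau\le1/10$. Define $Y_\theta$ by (1), where $X$ is Brownian motion and
$$m=0,\qquad g^2=\int_0^1e^{2\theta},\qquad f(t)=g^{-2}\int_0^te^{2\theta}.$$
Then $Y_\theta\in\mathcal Y$ and $\alpha=e^\theta$. The process starts at zero and has independent increments with variances $\int_Ie^{2\theta}$.

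Consider any method. We reveal $Y_\theta(1)$ at the start and replace redundant observations by new ones. Thus we may assume that the method selects $n$ distinct interior points $t_1,\dots,t_n$, so that $\nu=n+1$.

Since $(1+\varepsilon)^r\le c(1+\varphi(\varepsilon))$, we have
$$(1+\varepsilon_I)^re^{-c\operatorname{osc}_I\theta}\ge(1+\varepsilon_I)^r-c\operatorname{osc}_I\theta-c\tau\varphi(\varepsilon_I).$$
Summing over $I$ and using (7) and (9), we obtain
$$\big(e(\widehat Y_n,Y_\theta)/\bar e_n(Y_\theta)\big)^\rho\ge1-c/n+(1-c\tau-c/n)\,E_\theta\Phi/n.\tag{13}$$

**The prior.** Fix $0<\eta<1/2$; in this subsection constants may depend on $\eta$. Put $\tau=n^{-1/3}\ln n$ and $\phi_k(t)=\sqrt2\cos(\pi kt)$. Let
$$\theta=\sum_{\eta K\le k\le(1-\eta)K}\Theta_k\phi_k,$$
with independent centered normal coefficients of variances $\sigma_k^2=((K/k)^2-1)/(2n)$.

The mean of $\int\theta'^2$ tends to $\frac32Q\int_\eta^{1-\eta}(1-t^2)\,dt<Q$, and its variance tends to zero. Moreover, $\operatorname{Var}\theta(t)\le cn^{-2/3}$. By Bernstein's inequality, $\|\theta\|_\infty$ is at most twice the maximum of $|\theta|$ on a grid of $O(K)$ points. Hence the event
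$$\Big\{\int\theta'^2\le Q,\ \|\theta\|_\infty\le\tau\Big\}$$
has probability tending to one.

Our prior is the law of $\theta$ conditioned on this event, and $E$ now includes averaging over it. Bernstein's inequality gives $\|\theta'\|_\infty\le c\ln n$. The Cauchy–Schwarz inequality gives $E\Theta_k^2=(1+o(1))\sigma_k^2$, uniformly in $k$. So the differential entropy of the coefficient vector is
$$\sum_k\tfrac12\ln(2\pi e\sigma_k^2)+o(K).\tag{14}$$

Let $\mathcal I$ be the mutual information between $\theta$ and the data. We bound it from above in terms of $E\Phi$, and from below in terms of $K$.

Suppose that $t_j$ splits a current gap of length $\ell$ into parts of lengths $\ell_1$ and $\ell_2$. Put $v_j=\ell_1\ell_2/\ell$. Let $\xi_j$ be the difference between $Y_\theta(t_j)$ and the current linear interpolant, divided by $\sqrt{v_j}$. Then $(Y_\theta(1),\xi_1,\dots,\xi_n)$ is equivalent to the data.

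**Lemma 8.** *Given $\theta$ and the past, $\xi_j$ has a law $N(\mu_j,e^{2\vartheta_j})$ with $|\vartheta_j|\le\tau$. Moreover,*
$$\sum_j|\vartheta_j-\theta(t_j)|\le c\ln^2n,\qquad\sum_j\mu_j^2\le cH^2n^{-1/4}.$$

*Proof.* Write the variances of the increments on the two parts as $\ell_1e^{2\theta^{(1)}}$ and $\ell_2e^{2\theta^{(2)}}$. Let $\Delta Y$ be the increment on the whole gap. The formulas for a Brownian bridge give
$$e^{-2\vartheta_j}=\frac{\ell_2e^{-2\theta^{(1)}}+\ell_1e^{-2\theta^{(2)}}}{\ell},\qquad\mu_j^2\le c\,v_j\,(\theta^{(1)}-\theta^{(2)})^2\,\frac{(\Delta Y)^2}{\ell^2}.$$
Since $|\theta^{(i)}-\theta(t_j)|\le c\ell_i\ln n$, we get $|\vartheta_j-\theta(t_j)|\le cv_j\ln n$.

Next, $(\Delta Y)^2\le cH^2\ell^{0.92}$ and $(\theta^{(1)}-\theta^{(2)})^2\le c\tau^{0.92}(\ell\ln n)^{1.08}$. Hence $\mu_j^2\le cH^2v_j\tau^{0.92}(\ln n)^{1.08}$.

Step $j$ increases the entropy $-\sum|I|\ln|I|$ of the partition by at least $2v_j$, because $-s\ln s\ge s(1-s)$. So $\sum v_j\le\ln\nu$, and both claims follow. □

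The next lemma extracts forecasts of $\theta$ from an arbitrary design.

**Lemma 9.** *There are $\hat\theta_j\in[-\tau,\tau]$, depending only on $t_1,\dots,t_j$, such that almost surely*
$$\rho\kappa\sum_j(\hat\theta_j-\theta(t_j))^2\le(1+o(1))\,\Phi+o(K),$$
*with deterministic $o$-terms.*

*Proof.* Call a gap, at any time, *short* if its length is at most $n^{-3/4}$, and *long* otherwise. A short gap is *maximal* if it arises by splitting a long one. Maximal short gaps have disjoint interiors.

Assign step $j$ to the maximal short gap $U$ if $t_j$ lies in the interior of $U$, or if step $j$ creates $U$. If the step creates two such gaps, take the left one. The assignment is determined by $t_1,\dots,t_j$. If $U$ ends up divided into $k_U$ gaps, then at most $k_U$ steps are assigned to it.

The unassigned steps split a long gap into two long gaps. They are the branching nodes of the tree of long gaps, and this tree has at most $n^{3/4}$ leaves. For these steps put $\hat\theta_j=0$. They contribute at most $c\,n^{3/4}\tau^2=o(K)$.

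For a step assigned to $U$, let $\hat k$ be a positive integer nearest to $\nu|U|$. Define $\hat\theta_j$ as $\lambda^{-1}\ln(\hat k/(\nu|U|))$, clipped to $[-\tau,\tau]$. Let $\bar\varepsilon=\nu x_U/k_U-1$, which is the mean of $\varepsilon_I$ over the final gaps in $U$. We claim that
$$\rho\kappa(\hat\theta_j-\theta(t_j))^2\le(1+o(1))\varphi(\bar\varepsilon)+o(n^{-2/3}).\tag{15}$$

If $|\bar\varepsilon|>n^{-0.3}$, this follows from (4), since the left-hand side is $O(\tau^2)$.

Otherwise $k_U=\nu|U|(1+O(n^{-0.3}))$. Since $\nu|U|\le2n^{1/4}$, this forces $\hat k=k_U$. From $\int\theta=0$ we get $\int e^{\lambda\theta}=1+O(\tau^2)$. The oscillation of $\theta$ on $U$ is $O(n^{-3/4}\ln n)=O(\tau^2)$. Therefore
$$\ln\frac{\hat k}{\nu|U|}=\ln\frac{x_U}{|U|}-\ln(1+\bar\varepsilon)=\lambda\theta(t_j)-\ln(1+\bar\varepsilon)+O(\tau^2).$$
Clipping reduces the error, so (4) gives (15).

By convexity, $k_U\varphi(\bar\varepsilon)\le\sum_{I\subset U}\varphi(\varepsilon_I)$. Summing (15) over all assigned steps completes the proof. □

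**Lemma 10.** *If $E\Phi\le\rho\kappa K$, then $\mathcal I\ge K\int_\eta^{1-\eta}\ln(1/t)\,dt-o(K)$.*

*Proof.* Let $F$ be Lipschitz continuous, and let $t_I$ be the right endpoint of a final gap $I$. Treating separately the part of $I$ within distance $1/\nu$ of $t_I$, we get
$$\Big|\int_IF-F(t_I)/\nu\Big|\le\operatorname{Lip}(F)/\nu^2+\|F\|_\infty\big||I|-1/\nu\big|.$$
By (5), $\sum_I||I|-1/\nu|\le c\tau+c(\Phi/\nu)^{1/2}$. The hypothesis on $E\Phi$ then gives
$$\Big(E\Big|\frac1n\sum_jF(t_j)-\int_0^1F\Big|^2\Big)^{1/2}\le c\,(F_1/n+\tau F_0)\tag{16}$$
for every random $F$ with deterministic bounds $\|F\|_\infty\le F_0$ and $\operatorname{Lip}(F)\le F_1$.

Consider the statistics
$$T_k=\frac1{2n}\sum_j\phi_k(t_j)(\xi_j^2-1).$$
Write $T_k=\Theta_k+Z_k+z_k$, where
$$Z_k=\frac1{2n}\sum_j\phi_k(t_j)\big(\xi_j^2-e^{2\vartheta_j}-\mu_j^2\big).$$

Given $\theta$, the variable $Z_k$ is a sum of martingale differences. So it is orthogonal to $\Theta_k$. The conditional variance of $\xi_j^2$ is $2+O(\tau+\mu_j^2)$. Lemma 8 and (16) with $F=\phi_k^2$ give $EZ_k^2=(1+o(1))/(2n)$.

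By Lemma 8,
$$z_k=\frac1n\sum_j\phi_k(t_j)\theta(t_j)-\Theta_k+O\big(\tau^2+(\ln^2n+H^2)/n\big).$$
Apply (16) with $F=\phi_k\theta$, $F_0=c\tau$, and $F_1=c\ln n$. This gives $Ez_k^2=O(\tau^4)=o(1/n)$.

With $w_k=1-(k/K)^2$ we conclude that, uniformly in $k$,
$$E(\Theta_k-w_kT_k)^2\le(1+o(1))\Big((1-w_k)^2\sigma_k^2+\frac{w_k^2}{2n}\Big)=(1+o(1))(k/K)^2\sigma_k^2.$$
Entropy is subadditive, and the normal law maximizes it for a given second moment. So the conditional entropy of the coefficients, given the data, is at most $\sum_k\frac12\ln(2\pi e\,E(\Theta_k-w_kT_k)^2)$. Subtracting this from (14) yields $\mathcal I\ge\sum_k\ln(K/k)-o(K)$. □

*Proof of Theorem 2.* The information $\mathcal I$ is at most the average Kullback–Leibler divergence of the law of the data given $\theta$ from any fixed law. Choose the law under which $Y(1)$ is standard normal and $\xi_j$, given the past, is $N(0,e^{2\hat\theta_j})$. This is well defined, because $t_j$ is determined by the past.

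For $|\vartheta|,|\hat\theta|\le\tau$, the divergence of $N(\mu,e^{2\vartheta})$ from $N(0,e^{2\hat\theta})$ is
$$(1+O(\tau))(\vartheta-\hat\theta)^2+O(\mu^2).$$
The chain rule and Lemmas 8 and 9 give
$$\rho\kappa\,\mathcal I\le(1+o(1))\,\rho\kappa\,E\sum_j(\hat\theta_j-\theta(t_j))^2+o(1)\le(1+o(1))\,E\Phi+o(K).$$
Either $E\Phi>\rho\kappa K$, or Lemma 10 applies. In both cases, uniformly over all methods,
$$E\Phi\ge\rho\kappa K\Big(\int_\eta^{1-\eta}\ln(1/t)\,dt-o(1)\Big).$$
Average (13) over the prior and take the $\rho$-th root. Let $n\to\infty$ and then $\eta\to0$; the integral tends to one. □

### 5.5. Two-stage methods

*Proof of Theorem 3.* By Proposition 1 we may replace $e_n^*$ by $\bar e_n$. For the parameters (11), Lemma 3 gives $E\Lambda\le cn^{-1/2}$, and $N/n\approx n^{-1/4}$. Lemma 4 proves the upper bound.

For the lower bound we use (13) with a small constant $\tau$. Any extra points needed to make $\nu=n+1$ are added in the second stage. It suffices to find an admissible $\theta$ with $E_\theta\Phi\ge n^{1/2}/c$. Let $s$ be the number of gaps of the first-stage design, with $0$ and $1$ included.

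*Case $s\le n^{3/4}$.* Here the first stage is too small to estimate $\psi$ well. Let $k=\lceil n^{1/4}\rceil$. On each interval $[(i-1)/k,i/k]$ let $\theta(t)=\pm(a/k)\sin(2\pi kt)$, where $a>0$ is a small constant.

By the Varshamov–Gilbert bound there are at least $2^{k/8}$ sign patterns with mutual Hamming distances at least $k/8$. The corresponding densities $\psi$ have mutual $L_1$-distances at least $a/(ck)$. The first-stage increments are independent, so the divergences between the laws of the first-stage data are at most $csa^2/k^2\le ca^2k$.

Fix $a$ small enough. By Fano's inequality (Tsybakov, 2009, Chapter 2), every estimator $\hat\psi$ based on the first stage satisfies $E_\theta\|\hat\psi-\psi\|_1\ge1/(ck)$ for one of these $\theta$.

The final design defines such an estimator, namely $\hat\psi=1/(\nu|I|)$ on each gap $I$. By (5),
$$\|\hat\psi-\psi\|_1\le\frac1\nu\sum|\varepsilon_I|+c\sum x_I\operatorname{osc}_I\theta\le c\,(\Phi/\nu)^{1/2}+c/\nu.$$
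Hence $E_\theta\Phi\ge n^{1/2}/c$.

*Case $s>n^{3/4}$.* Here the first-stage gaps are too short to be subdivided accurately. At least $s/2$ of them have length at most $2/s$. At least $s/4$ of those lie in $[0,3/4]$, or at least $s/4$ lie in $[1/4,1]$. We treat the first alternative; the second is symmetric.

Take $\theta(t)=a(t-3/4)_+$ with $0\le a\le a_0$ and $a_0$ small. On $[0,3/4]$ the density $\psi$ equals a constant $z$, which ranges over an interval $[z_0,1]$ with $z_0<1$. Choose $a$ at random so that $z$ is uniform on this interval.

Let $U$ be one of the selected gaps, and put $y=\nu z|U|\le cn^{1/4}$. Suppose that $U$ is divided into $k\in\mathbb N=\{1,2,\dots\}$ final gaps. By convexity and (4), its contribution to $\Phi$ is at least
$$k\,\varphi(y/k-1)\ge c^{-1}\min\big((y-k)^2/k,\,|y-k|\big)\ge c^{-1}n^{-1/4}\operatorname{dist}(y,\mathbb N)^2.$$
The mean of $\operatorname{dist}(y,\mathbb N)^2$ is at least $1/c$. Indeed, either $\nu|U|\le1/2$, or $y$ is uniform on an interval of length at least $(1-z_0)/2$. Summing over the selected gaps gives $E\Phi\ge n^{1/2}/c$. □

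### 5.6. Reconstruction in the $L_\infty$-norm

*Proof of Theorem 4.* The lower bound (2) is known. For the upper bounds we first show that there is an event $A$, determined by the data, with $\mathbb P(A^c)=O(n^{-q'})$ for every $q'$, on which
$$\max_I\int_I\alpha^2\le(1+o(1))\,\|\alpha\|_2^2/n.\tag{17}$$
In case (a) this follows from Lemma 3 and the bound $\max|\varepsilon_I|\le c\delta$ in Lemma 4. The proofs of both apply unchanged to $\lambda=2$.

In case (b) we use two facts from [MR] about their estimates $\hat\alpha_i$ of $\alpha^2$ at the cluster centers.

- By their Lemma 3, the errors of these estimates are $O(k_n^{-1/2})$ in every $L_{q'}$.
- By their inequality (18), every gap between clusters $i$ and $i+1$ has length at most
$$\frac{1}{\min(\tilde\alpha_i,\tilde\alpha_{i+1})}\cdot\frac1{nk_n}\sum_j\tilde\alpha_j.$$
Here $\tilde\alpha_i$ is $\hat\alpha_i$ truncated from below at a level that tends to zero. The same bound holds in the two boundary intervals, with the single adjacent estimate.

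Let $A$ be the event that all estimation errors are at most $k_n^{-1/4}$. Markov's inequality and a union bound give the required estimate for $\mathbb P(A^c)$. On $A$, (17) holds outside the clusters. It holds inside them because $n\delta_n\to0$.

We now deduce the upper bound from (17). The event $A^c$ is negligible, as in Lemma 2. On $A$, the bias is at most $c\tilde Hn^{-0.96}$ by (10).

Given the data, $U=Y-E(Y\mid\text{data})$ is a centered Gaussian process. By Lemma 1 and (17), its variance is at most $(1+o(1))\|\alpha\|_2^2/(4n)$. Its increments have variance at most $c|s-t|$.

Take an equidistant grid of $\lceil n\ln^2n\rceil$ points. By the Gaussian maximal inequality, the maximum of $|U|$ on this grid has conditional $L_q$-norm at most
$$(1+o(1))\,(2\ln n)^{1/2}\,\|\alpha\|_2/(2\sqrt n),$$
which is asymptotically equal to (2). By Dudley's bound and Gaussian concentration, the largest oscillation of $U$ between neighboring grid points has conditional $L_q$-norm $O((n\ln n)^{-1/2})$. This proves (a) and (b).

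In case (c), the $k_n^2$ gaps inside the clusters are deterministic and are never subdivided. On them the error consists of independent Brownian bridges of length $\delta_n$. The supremum of each bridge exceeds $x$ with probability $\exp(-2x^2/\delta_n)$. Hence, with probability tending to one, the error is at least
$$(1-o(1))\big(\delta_n\ln(k_n^2)/2\big)^{1/2}\approx\big(a(1-2\gamma)\big)^{1/2}\big(\ln n/(2n)\big)^{1/2}.$$
Since $\alpha=1$, this exceeds (2) by a fixed factor. □

## References

Abramowicz, K. and Seleznjev, O. (2011). Spline approximation of a random process with singularity. J. Statist. Plann. Inference **141** 1333–1342.

Carpentier, A. and Munos, R. (2012). Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095.

Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. Math. Methods Statist. **10** 247–282.

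Efromovich, S. (2007). Sequential design and estimation in heteroscedastic nonparametric regression. Sequential Anal. **26** 3–25.

Efromovich, S. and Pinsker, M. S. (1984). Learning algorithm for nonparametric filtering. Automat. Remote Control **45** 1434–1440.

Hashorva, E., Lifshits, M. and Seleznjev, O. (2012). Approximation of a random process with variable smoothness. arXiv:1206.1251.

Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. Ann. Statist. **25** 2451–2492.

Hofmann, N., Müller-Gronbach, T. and Ritter, K. (2001). The optimal discretization of stochastic differential equations. J. Complexity **17** 117–153.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Müller-Gronbach, T. (1996). Optimal designs for approximating the path of a stochastic process with respect to a minimax criterion. Statistics **27** 279–296.

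Müller-Gronbach, T. and Ritter, K. (1997). Uniform reconstruction of Gaussian processes. Stochastic Process. Appl. **69** 55–70.

[MR] Müller-Gronbach, T. and Ritter, K. (1998). Spatial adaption for predicting random functions. Ann. Statist. **26** 2264–2288. The numbering, the parameter conditions, and the conjecture are quoted from the version dated April 28, 1997.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. Problems Inform. Transmission **16** 120–133.

Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. Ann. Math. Statist. **37** 66–89.

Speckman, P. (1979). $L_p$ approximation of autoregressive Gaussian processes. Technical report, University of Oregon.

Su, Y. and Cambanis, S. (1993). Sampling designs for estimation of a random process. Stochastic Process. Appl. **46** 47–89.

Traub, J. F., Wasilkowski, G. W. and Woźniakowski, H. (1988). *Information-Based Complexity.* Academic Press, New York.

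Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Xu, X. and Liang, F. (2010). Asymptotic minimax risk of predictive density estimation for non-parametric regression. Bernoulli **16** 543–560.
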